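# The Wasserstein Distances for Which Flat Groupings of Persistence Diagrams Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A grouping of persistence diagrams is flat when it arranges their points into clusters whose diameters are smaller than the gaps between clusters and the gap to the diagonal. Cao and Monod proved that a flat grouping is optimal for the Euclidean 2-Wasserstein distance, and so yields the unique Fréchet mean. We determine how far this theorem extends. For the $p$-Wasserstein distance with $1\le p<\infty$ and any ground norm, with flatness measured in that norm, all flat groupings are optimal if and only if either the unit ball is a parallelogram, or it is an ellipse and $p=2$. Thus flatness determines the $\ell_1$ medians, whereas it fails for the Euclidean median on six diagrams with eight points each. For the Euclidean norm and every $p\ne2$, diagrams with a flat grouping can have arbitrarily many Fréchet $p$-means. Finally, in the Euclidean case, gaps exceeding $2/\sqrt3$ times the cluster diameters restore optimality for every increasing convex cost, and no smaller factor works for all $p$.

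**Keywords:** Fréchet means; medians; normed planes; persistent homology.

## 1 Introduction

Persistence diagrams summarize the topology of data across scales, and a basic statistical task is to find a center for a collection of them. The answer depends on two choices: the norm used to compare points of diagrams, and the exponent $p$ applied to distances. Several choices are in common use, and $p=1$ gives a median. In each case, finding a center amounts to deciding which points of the different diagrams belong together. When the points form well-separated clusters, the clusters are the natural candidate. This paper identifies the norms and exponents for which that candidate is always right.

**Related Work.** Mileyko et al. (2011) introduced Fréchet means of diagrams with the $\ell_\infty$ ground norm. Turner et al. (2014) described Euclidean means through multi-matchings, which Munch et al. (2015) called *groupings*. Turner (2020) studied medians with the $\ell_1$ ground norm and showed that they are not generically unique. Divol and Lacombe (2021) proved the existence of $p$-means, and Sisouk et al. (2025) compute them as robust summaries. Uniqueness results for $p$-barycenters of measures, such as those of Brizzi et al. (2024), assume absolute continuity and do not cover diagrams.

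The closest work is that of Cao and Monod (2022), who defined flatness and proved that it forces a unique mean for the Euclidean norm and $p=2$. Their proof expresses a variance through pairwise distances, which is particular to that case. They propose medians and more general costs as a direction for further study. We know of no earlier result on whether flatness suffices there.

Two further ideas have precedents. Ellipses and parallelograms are also the unit balls of the normed planes in which Kirszbraun's extension theorem holds (Grünbaum, 1958; see Schönbeck, 1967). We reach the same two shapes by a separate argument, since our hypothesis only gives information about equilateral triangles. Our counterexamples use chains that can be grouped in two alternating ways, a device familiar from hardness proofs for geometric assignment problems (Spieksma and Woeginger, 1996).

**Contributions.** Throughout, we consider finitely many finite diagrams, $1\le p<\infty$, and flatness measured in the ground norm.

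- We show that all flat groupings are optimal for the $p$-Wasserstein distance exactly when the unit ball is a parallelogram, or is an ellipse and $p=2$ (Theorem 15). For the $\ell_q$ norms, this means $q\in\{1,\infty\}$ or $p=q=2$.
- For parallelogram norms, we prove that a flat grouping is the only optimal grouping under every increasing convex cost (Theorem 8). In particular, an odd number of diagrams with an $\ell_1$-flat grouping has a unique median in Turner's sense.
- For the Euclidean norm and each $p\ne2$, we construct flat groupings whose cluster centers do not form a Fréchet mean, and others that admit arbitrarily many Fréchet means (Theorem 17).
- For the Euclidean norm, we show that $2/\sqrt3$ is the least separation factor that guarantees optimality for all $p$ simultaneously (Theorems 8 and 18).

Section 2 sets up notation and collects tools. Section 3 proves the positive results, and Section 4 builds the counterexamples and completes the classification. Section 5 treats the Euclidean norm in more detail. Section 6 lists the questions that remain.

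## 2 Background: Persistence Diagrams, Groupings, and Normed Planes

### 2.1 Persistence Diagrams and Fréchet Means

Let $\Omega=\{(x,y):x<y\}$, with diagonal $\partial\Omega$ and closure $\overline\Omega$. A persistence diagram is a locally finite multiset in $\Omega$, supplemented by infinitely many copies of each diagonal point. We list only its off-diagonal points.

Fix a norm $\|\cdot\|$ on $\mathbb R^2$. We write $\|x-\partial\Omega\|$ for the distance from $x$ to the diagonal, and set $\|\partial\Omega-\partial\Omega\|=0$. The norm is *Euclidean* if its unit ball is an ellipse, and a *parallelogram norm* if its unit ball is a parallelogram. A *cost* is a convex, strictly increasing function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$.

**Definition 1.** The *Fréchet function* of finite diagrams $D_1,\dots,D_L$, with repetitions allowed, is
$$F(D)=\frac1L\sum_{j=1}^L\ \inf_{\phi_j}\sum_{z\in D}c(\|z-\phi_j(z)\|),$$
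where $\phi_j$ runs over bijections $D\to D_j$. Its minimizers are the *Fréchet means*.

For $c(r)=r^p$ we have $F(D)=\frac1L\sum_j\mathrm W_p^p(D,D_j)$, where $\mathrm W_p$ is the $p$-Wasserstein distance. The minimizers are then the $p$-means, or medians when $p=1$.

### 2.2 Groupings and Flatness

**Definition 2.** A *selection* is a tuple $Q=(Q^1,\dots,Q^L)$ in which $Q^j$ is a point of $D_j$ or the symbol $\partial\Omega$, and at least one entry is a point. Its *value* is
$$V(Q)=\min_{z\in\overline\Omega}\frac1L\sum_{j=1}^Lc(\|Q^j-z\|),$$
and the minimizers are its *centers*. A *grouping* $G=\{G_1,\dots,G_K\}$ is a collection of selections that uses each point of each diagram once. Its value is $\mathbb V(G)=\sum_iV(G_i)$, and it is *optimal* if no grouping has smaller value. A *center diagram* of $G$ consists of one center of each selection, with centers on the diagonal discarded.

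The following reduction is standard; see Turner et al. (2014) for means and Turner (2020) for medians. We include a proof that covers all norms and costs.

**Lemma 3.** *We have $\min F=\min_G\mathbb V(G)$. The Fréchet means are exactly the center diagrams of optimal groupings.*

*Proof.* The selections of $G$ match any center diagram of $G$ to each $D_j$, at average cost at most $\mathbb V(G)$.

Conversely, take a diagram $D$ and bijections $\phi_j:D\to D_j$. Call a point of $D$ *idle* if every $\phi_j$ sends it to the diagonal. Each other point $z$ gives a selection $(\phi_j(z))_j$. Put each remaining point of each $D_j$ in a selection of its own. For the resulting grouping $G$, the average cost of the bijections is at least
$$\mathbb V(G)+\sum_{z\text{ idle}}c(\|z-\partial\Omega\|).$$
Hence the two minima agree, and center diagrams of optimal groupings are Fréchet means.

Let $N=\sum_j|D_j|$. Among any fixed $N+1$ points of $D$, one is idle, whichever bijections are used. A Fréchet mean therefore has at most $N$ points, so optimal bijections exist. Equality in the bound then forces $G$ to be optimal and $D$ to be one of its center diagrams. ∎

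**Definition 4.** Let $\theta\ge1$. A grouping $G$ is *$\theta$-flat* if, for some $\lambda>0$ and all $j,l$:

1. $\|G_i^j-G_i^l\|<\lambda$ for every $i$;
2. $\|G_i^j-G_k^l\|>\theta\lambda$ whenever $i\ne k$;
3. $\|G_i^j-\partial\Omega\|>\theta\lambda$ whenever $G_i^j\neq\partial\Omega$.

A $1$-flat grouping is called *flat*.

For the $\ell_2$ norm and $\theta=1$, this is the definition of Cao and Monod. By conditions 1 and 3, no selection of a flat grouping contains $\partial\Omega$.

**Theorem 5** (Cao and Monod, 2022). *For a Euclidean norm and $c(r)=r^2$, a flat grouping $G$ is the only optimal grouping.*

We recall their argument. Every selection satisfies $V(Q)\ge L^{-2}\sum_{j<l}\|Q^j-Q^l\|^2$, with equality if it has no diagonal entry. For fixed $j$ and $l$, each point of $D_j$ is strictly closer to its partner under $G$ than to any other point of $D_l$ or to the diagonal. Summing over pairs gives the theorem.

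### 2.3 Geometry of Normed Planes

Write $B(x,r)$ for a closed ball. We use the following classical facts; see Danzer et al. (1963).

**Theorem 6.** *The following hold for finite families in the plane.*

1. *For a parallelogram norm, balls that meet pairwise have a common point. Hence a set of diameter $d$ lies in a ball of radius $d/2$.*
2. *(Jung) For a Euclidean norm, a set of diameter $d$ lies in a ball of radius $d/\sqrt3$.*
3. *(Kirszbraun) For a Euclidean norm, suppose $\|x_k-x_l\|\le\|y_k-y_l\|$ for all $k,l$. If the balls $B(y_k,r_k)$ have a common point, then so do the balls $B(x_k,r_k)$.*
4. *(Helly) Convex sets have a common point if every subfamily of at most three does.*

For a unit vector $x$, let $N(x)$ be the set of linear functionals $f$ of norm one with $f(x)=1$. The usual formula for the directional derivative of a norm is
$$\|x-te\|=1-t\min_{f\in N(x)}f(e)+o(t)\qquad(t\downarrow0).\tag{1}$$

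An *equilateral pair* is a pair $(u,v)$ with $\|u\|=\|v\|=\|u-v\|=1$. Its two vectors are linearly independent. By the intermediate value theorem, every unit vector $u$ has such a partner on each side of the line $\mathbb Ru$. If $(u,v)$ is equilateral, then so is $(v,v-u)$. Iterating this step runs around the hexagon with vertices $\pm u,\pm v,\pm(u-v)$.

**Lemma 7.** *Suppose the norm is not a parallelogram norm, and let $(u,v)$ be equilateral. Every nonzero vector in $\mathbb Zu+\mathbb Zv$ other than $\pm u,\pm v,\pm(u-v)$ has norm greater than $1$.*

*Proof.* By moving around the hexagon, it suffices to treat $iu+jv$ with $i,j\ge0$. Take $f\in N(u)$ and $f'\in N(v)$. Since $\|u-v\|=1$, we have $f(v)\ge0$ and $f'(u)\ge0$. Thus $\|iu+jv\|\ge\max(i,j)$, and only $u+v$ remains.

If $\|u+v\|\le1$, then $f(v)=f'(u)=0$. The unit ball then lies in the parallelogram $\{|f|\le1,|f'|\le1\}$ and contains its vertices $\pm u\pm v$. This contradicts the hypothesis. ∎

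## 3 Optimality of Flat Groupings under Convex Costs

For a general cost there is no pairwise variance formula. We use a majority argument instead. A competing selection can be cheap only if most of its entries come from one cluster, and in that case we compare it directly with that cluster.

**Theorem 8.** *Let $c$ be any cost. Suppose that either the norm is a parallelogram norm and $\theta=1$, or the norm is Euclidean and $\theta=2/\sqrt3$. Then a $\theta$-flat grouping $G$ is the only optimal grouping, and the Fréchet means are exactly its center diagrams.*

*Proof.* Put $\rho=\theta\lambda/2$. By Theorem 6, each $G_i$ lies in a ball of radius less than $\rho$. The center $o_i$ of this ball lies in $\Omega$ by condition 3, so
$$V(G_i)<c(\rho).\tag{2}$$

Let $Q$ be any selection, and let $a(Q)$ be the fraction of its entries that are off the diagonal. An entry has *type* $i\geq1$ if it belongs to $G_i$, and type $0$ if it is $\partial\Omega$. Choose a center $z$ of $Q$ and put $r_j=\|Q^j-z\|$. By flatness, entries of different types satisfy $r_j+r_l>2\rho$.

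Let $r=\min_jr_j$, let $k$ be the type of an entry attaining this minimum, and let $b$ be the fraction of entries of type $k$. Say that $Q$ is *anchored at $G_k$* if $r<\rho$, $b>1/2$ and $k\ne0$.

*Step 1: if $Q$ is not anchored, then $V(Q)\ge a(Q)c(\rho)$.* This is clear if $r\ge\rho$. If $r<\rho$ and $b\le1/2$, convexity gives
$$V(Q)\ge b\,c(r)+(1-b)\,c(2\rho-r)\ge c\big(\rho+(1-2b)(\rho-r)\big)\ge c(\rho).$$
If $r<\rho$ and $k=0$, every off-diagonal entry has $r_j>\rho$, which again gives the bound.

*Step 2: if $Q$ is anchored at $G_k$ and $Q\ne G_k$, then $V(Q)>V(G_k)$.* Write $x_j=G_k^j$ and $S=\{j:Q^j=x_j\}$. For $j\notin S$, let $y_j=Q^j$, or let $y_j$ be a diagonal point nearest to $z$ if $Q^j=\partial\Omega$. Then $\|y_j-z\|=r_j>\rho$, and $\|y_j-x_l\|>2\rho$ for all $l\in S$. Move each $y_j$ slightly towards $z$, keeping the latter inequalities.

Set $s_j=\|y_j-z\|<r_j$ for $j\notin S$, and $s_l=r_l$ for $l\in S$. Since $r<\rho$ is attained in $S$, we have
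$$s_j+s_l>2\rho\quad\text{and}\quad s_j>\rho\qquad(j\notin S,\ l\in S).\tag{3}$$

We claim that the $L$ balls $B(x_j,s_j)$ have a common point. For a parallelogram norm it suffices to check pairs. Two balls indexed by $S$ both contain $z$, and any other two have radii summing to more than $2\rho=\lambda$.

For a Euclidean norm we check subfamilies of at most three balls.

- If all indices lie in $S$, the balls contain $z$.
- If the indices are $l,l'\in S$ and $j\notin S$, apply Kirszbraun's theorem to the triples $(x_l,x_{l'},y_j)$ and $(x_l,x_{l'},x_j)$. The balls around the first triple contain $z$, and distances in the second triple are no larger.
- Suppose at most one index lies in $S$. If all radii are at least $\rho$, the balls contain $o_k$. Otherwise the subfamily has an index $l\in S$ with $t=s_l/\rho<1$. The point $(1-t)x_l+to_k$ is within $s_l$ of $x_l$. For $j\notin S$, its distance to $x_j$ is at most $(1-t)2\rho+t\rho=2\rho-s_l$, which is less than $s_j$ by (3).

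This proves the claim. A common point is within $r<\rho$ of a point of $G_k$, so it lies in $\Omega$. Therefore $V(G_k)\le\frac1L\sum_jc(s_j)<V(Q)$.

*Step 3: summation.* Let $G'$ be any grouping, and let $I$ index the selections of $G$ at which some selection of $G'$ is anchored. At most one selection is anchored at $G_i$, since it takes more than half of the entries of $G_i$. Moreover $\sum_{Q\in G'}a(Q)=K$, so the unanchored selections contribute at least $K-|I|$ to this sum. Steps 1 and 2 and inequality (2) give
$$\mathbb V(G')\ge\sum_{i\in I}V(G_i)+(K-|I|)\,c(\rho)\ge\mathbb V(G).$$
Equality requires $|I|=K$ and that every anchored selection equal its anchor, so $G'=G$. Lemma 3 completes the proof. ∎

**Corollary 9.** *The Fréchet mean is unique in each of the following cases.*

1. *The norm is $\ell_1$, $c(r)=r$, $L$ is odd, and there is a flat grouping.*
2. *The norm is Euclidean, $c(r)=r^p$ with $p>1$, and there is a $(2/\sqrt3)$-flat grouping.*

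*Proof.* For each selection of the grouping, minimizers over $\mathbb R^2$ lie within $\lambda$ of an entry, and hence in $\Omega$. In the first case the only minimizer is the coordinatewise median. In the second case the objective is strictly convex. ∎

## 4 Flat Groupings That Are Not Optimal

We now construct diagrams with two different groupings, both on the boundary of flatness. A small perturbation can make either one flat. If flat groupings are always optimal, the two must therefore have equal values. One such equality restricts the norm, and a second restricts the exponent.

### 4.1 Circuits

Call two points of $\mathbb Z^2$ *neighbors* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$.

**Definition 10.** A *circuit on $m$ labels* consists of a finite set $P\subset\mathbb Z^2$, a nonempty set $S(x)\subseteq\{1,\dots,m\}$ for each $x\in P$, and two partitions $\mathcal A,\mathcal B$ of $P$, such that:

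1. in each part of either partition, the sets $S(x)$ partition $\{1,\dots,m\}$;
2. two distinct points are neighbors if and only if they share a part of $\mathcal A$ or of $\mathcal B$;
3. no two distinct points share a part of both partitions.

Given an equilateral pair $(u,v)$, we identify $(i,j)$ with $iu+jv$. An *$\eta$-realization* of a circuit is a map $\xi:P\to\mathbb R^2$ with $\|\xi(x)-x\|\le\eta$ for all $x$, and $\|\xi(x)-\xi(y)\|=1$ for all neighbors $x,y$. For a probability vector $w\in\mathbb R^m$, put $w(x)=\sum_{j\in S(x)}w_j$ and
$$C(\mathcal A)=\sum_{A\in\mathcal A}\ \min_{z\in\mathbb R^2}\sum_{x\in A}w(x)\,c(\|\xi(x)-z\|).$$
Define $C(\mathcal B)$ in the same way.

**Lemma 11.** *Suppose the norm is not a parallelogram norm and every flat grouping is optimal for the cost $c$. For each circuit and equilateral pair, there is $\eta>0$ such that $C(\mathcal A)=C(\mathcal B)$ for every $\eta$-realization and every $w$.*

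*Proof.* By Lemma 7, we can choose $\eta<1/8$ so that distinct non-neighbors are at distance greater than $1$ in every $\eta$-realization. Suppose that $C(\mathcal A)\ne C(\mathcal B)$. By symmetry and continuity, we may assume that $C(\mathcal A)>C(\mathcal B)$ and that $w$ is positive and rational.

Let $o(x)$ be the unweighted average of $\xi$ over the $\mathcal A$-part of $x$. For small $\delta>0$, put
$$\xi_\delta(x)=(1-\delta)\xi(x)+\delta\,o(x).$$
Distances within a part of $\mathcal A$ become $1-\delta$. We show that all other distances exceed $1-\delta$. For non-neighbors this follows from continuity.

Let $x,y$ share a part of $\mathcal B$. Put $e=x-y$ and choose $f\in N(\xi(x)-\xi(y))$, so that $f(e)\ge1-2\eta$. Let $e_+$ and $e_-$ be the hexagon vertices adjacent to $e$. Since $e_++e_-=e$, we have $f(e_\pm)\ge-2\eta$.

Let $x'\ne x$ lie in the $\mathcal A$-part of $x$. By Definition 10, $x'$ is neither $y$ nor a neighbor of $y$. Hence $x'-x\in\{e,e_+,e_-\}$, and $f(\xi(x')-\xi(x))\ge-4\eta$. Averaging gives $f(o(x)-\xi(x))\ge-4\eta$. In the same way, $f(\xi(y)-o(y))\ge-4\eta$. Therefore
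$$\|\xi_\delta(x)-\xi_\delta(y)\|\ge(1-\delta)+\delta(1-8\eta)>1-\delta.$$

Translate the configuration far into $\Omega$, so that the minimizers for all parts lie in $\Omega$. Let $L$ be a common denominator of $w$, and take $Lw_j$ copies of the diagram $\{\xi_\delta(x):j\in S(x)\}$ for each $j$. Both partitions define groupings of these $L$ diagrams. The grouping given by $\mathcal A$ is flat, with $\lambda$ slightly above $1-\delta$. As $\delta\to0$, the two values tend to $C(\mathcal A)$ and $C(\mathcal B)$. For small $\delta$ the flat grouping is not optimal, a contradiction. ∎

A part with two points, of weights $s$ and $1-s$, contributes
$$\tau(s)=\min_{0\le t\le1}\{s\,c(t)+(1-s)\,c(1-t)\}=\tau(1-s),$$
whatever its direction. A part with three points is a unit equilateral triangle $T=(x_1,x_2,x_3)$. With weights $w_1,w_2,w_3$, it contributes
$$g_T(w_1,w_2,w_3)=\min_{z\in\mathbb R^2}\sum_{i=1}^3w_i\,c(\|x_i-z\|).$$

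### 4.2 Restricting the Norm

Our first circuit has eleven points and three labels. Each cell below is one part, and the subscript of a point lists its labels. The fourteen pairs within parts are exactly the pairs of neighbors.

| Parts of $\mathcal A$ | Parts of $\mathcal B$ |
|---|---|
| $(0,0)_1,\ (0,1)_2,\ (1,0)_3$ | $(0,0)_1,\ (-1,0)_2,\ (0,-1)_3$ |
| $(-1,2)_{13},\ (-2,2)_2$ | $(0,1)_2,\ (-1,2)_{13}$ |
| $(-2,1)_{13},\ (-1,0)_2$ | $(-2,2)_2,\ (-2,1)_{13}$ |
| $(2,-1)_{12},\ (2,-2)_3$ | $(1,0)_3,\ (2,-1)_{12}$ |
| $(1,-2)_{12},\ (0,-1)_3$ | $(2,-2)_3,\ (1,-2)_{12}$ |

For an equilateral pair $(u,v)$ and $0\le t\le1$, define
$$\psi_{u,v}(t)=\min\{\|v-z\|:\ \|z\|\le t,\ \|u-z\|\le1-t\}.$$
If $u$ is an extreme point of the unit ball, the constraints force $z=tu$, so
$$\psi_{u,v}(t)=\|v-tu\|.\tag{4}$$

**Lemma 12.** *Under the hypotheses of Lemma 11, each equilateral pair satisfies $\psi_{u,v}(t)=\psi_{u,v}(1-t)$. Moreover, $\psi_{u',v'}=\psi_{u,v}$ for all equilateral pairs $(u',v')$ sufficiently close to $(u,v)$.*

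*Proof.* In the circuit above, translate $(-1,0),(-2,1),(-2,2)$ by $u-u'$, and translate $(0,-1),(1,-2),(2,-2)$ by $v-v'$. Each difference between neighbors is unchanged or becomes one of $\pm u',\pm v',\pm(u'-v')$. This is therefore an $\eta$-realization when $(u',v')$ is close to $(u,v)$.

In both partitions, the two-point parts contribute $2\tau(w_2)+2\tau(w_3)$. Lemma 11 gives
$$g_{(0,v,u)}=g_{(0,-u',-v')}=g_{(0,u',v')}.$$
Taking $(u',v')=(u,v)$ shows that $g_T$ is invariant under exchanging its last two weights. Any vertex of a unit equilateral triangle can be placed at the origin, so $g_T$ is symmetric in all three weights. The same identity now shows that $g_{(0,u,v)}$ is locally constant in $(u,v)$.

The set
$$U_T=\{s\in\mathbb R^3:\text{ some }z\text{ satisfies }c(\|x_i-z\|)\le s_i\text{ for }i=1,2,3\}$$
is closed, convex and stable under increasing coordinates. By separation, $s\in U_T$ if and only if $\sum_iw_is_i\ge g_T(w)$ for every probability vector $w$. Thus $U_T$ is also symmetric and locally constant. Both claims follow, because $\psi_{u,v}(t)$ is the least $r$ with $(c(t),c(1-t),c(r))\in U_{(0,u,v)}$. ∎

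**Theorem 13.** *Let $c$ be any cost. If every flat grouping is optimal, then the unit ball is an ellipse or a parallelogram.*

*Proof.* Assume that the ball is not a parallelogram, so that Lemma 12 applies.

We first show that the norm is strictly convex. Otherwise, some functional $f_0$ of norm one equals $1$ on the unit ball precisely along a segment $[e_1,e_2]$ with $d=e_2-e_1\ne0$. Both endpoints are extreme points.

Put $u_n=e_1+d/n$. Choose equilateral partners $v_n$ such that $\det(u_n,v_n)$ has the sign of $\det(e_1,d)$. Along a subsequence $v_n\to v$, where $(e_1,v)$ is equilateral and $v=\alpha e_1+\beta d$ with $\beta>0$. Applying $f_0$ to $v$ and to $e_1-v$ gives $0\le\alpha\le1$.

Write $\psi=\psi_{e_1,v}$. By (1) and (4),
$$\psi(t)=1-\kappa t+o(t),\qquad\kappa=\min_{f\in N(v)}f(e_1).$$
For large $n$ we also have $\psi=\psi_{u_n,v_n}$. If $t\le1/n$, then $\|u_n-te_2\|\le1-t$, and hence $\psi(t)\le\|v_n-te_2\|$. By (1), some $f_n\in N(v_n)$ satisfies $f_n(e_2)\le\kappa$. A subsequential limit $f\in N(v)$ then satisfies
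$$f(e_2)\le\kappa\le f(e_1).$$
In particular $f(d)\le0$, so
$$1=f(v)=\alpha f(e_1)+\beta f(d)\le\alpha\le1.$$
It follows that $\alpha=1$, $f(e_1)=f(e_2)=1$ and $\kappa=1$. Thus $v-e_1$ is the unit vector $\hat d=d/\|d\|$.

The symmetry of $\psi$ now gives
$$\|\hat d+te_1\|=\psi(1-t)=\psi(t)=1-t+o(t).$$
Hence every $f'\in N(\hat d)$ has $f'(e_1)=-1$. Exchanging $e_1$ and $e_2$ replaces $\hat d$ by $-\hat d$, and shows that also $f'(e_2)=1$. The unit ball therefore lies in the parallelogram $\{|f_0|\le1,|f'|\le1\}$ and contains its vertices $\pm e_1,\pm e_2$. This contradiction proves strict convexity.

Consequently (4) holds for every equilateral pair. The set of these pairs is compact and infinite, so it has a non-isolated point $(u,v)$. For a nearby pair $(u',v')$, let $A$ be the linear map sending $u$ to $u'$ and $v$ to $v'$. Apply Lemma 12 at $(u,v)$, $(v,v-u)$ and $(v-u,-u)$. By (4), $A$ preserves the norm on the segments $[v,v-u]$, $[v-u,-u]$ and $[-u,-v]$. Every line through the origin meets one of these segments, so $A$ is an isometry.

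The group of linear isometries is thus infinite. Being compact, it preserves an inner product. An infinite closed subgroup of $O(2)$ contains all rotations, so the unit ball is an ellipse. ∎

### 4.3 Restricting the Exponent

Our second circuit has eighteen points and four labels. Its twenty-four pairs of neighbors are drawn in Figure 1.

| Parts of $\mathcal A$ | Parts of $\mathcal B$ |
|---|---|
| $(0,1)_1,\ (1,0)_2,\ (0,0)_{34}$ | $(1,0)_2,\ (2,-1)_3,\ (2,0)_{14}$ |
| $(-1,0)_{12},\ (-2,0)_3,\ (-2,1)_4$ | $(0,1)_1,\ (0,2)_{23},\ (-1,2)_4$ |
| $(-2,2)_{123},\ (-1,2)_4$ | $(-2,1)_4,\ (-2,2)_{123}$ |
| $(0,2)_{23},\ (1,2)_{14}$ | $(1,2)_{14},\ (2,1)_{23}$ |
| $(2,1)_{23},\ (2,0)_{14}$ | $(0,0)_{34},\ (-1,0)_{12}$ |
| $(-2,-1)_{124},\ (-1,-2)_3$ | $(-2,0)_3,\ (-2,-1)_{124}$ |
| $(0,-2)_{124},\ (1,-2)_3$ | $(-1,-2)_3,\ (0,-2)_{124}$ |
| $(2,-2)_{124},\ (2,-1)_3$ | $(1,-2)_3,\ (2,-2)_{124}$ |

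```
            123------4-------23------14
           /           \   /           \
         4               1               23
       /   \           /   \           /
     3-------12------34------2-------14
   /                           \   /
124                              3
   \                           /
     3------123------3------124
```

*Figure 1: The second circuit, with each point shown by its labels. The origin carries the labels 34. The two upward triangles belong to $\mathcal A$ and the two downward triangles to $\mathcal B$. The other edges alternate between the partitions.*

**Theorem 14.** *For a Euclidean norm and $c(r)=r^p$ with $p\ne2$, some flat grouping is not optimal.*

*Proof.* Suppose that all flat groupings are optimal. All unit equilateral triangles are congruent, so $g_T=g$ is a single symmetric function. We regard it as a homogeneous function of degree one on $[0,\infty)^3$. Write $w_{ij}=w_i+w_j$.

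Apply Lemma 11 to the second circuit with $\xi(x)=x$. In the table, the two-point parts in each row cancel, except in the fifth row. This leaves
$$g(w_1,w_2,w_{34})+g(w_{12},w_3,w_4)+\tau(w_{23})=g(w_2,w_3,w_{14})+g(w_1,w_{23},w_4)+\tau(w_{12}).\tag{5}$$

*The case $p=1$.* By the triangle inequality, a point carrying at least half of the weight is a center. For three equal weights, the centroid is a center by convexity and symmetry. At $w=(1,1,2,2)/6$, equation (5) therefore reads
$$\frac13+\frac1{\sqrt3}+\frac12=\frac12+\frac12+\frac13,$$
which is false. Here the construction in Lemma 11 produces six diagrams with eight points each.

*The case $p>1$.* Substitute $\tau(s)=g(s,1-s,0)$ in (5). By symmetry and homogeneity, all $w\in[0,\infty)^4$ satisfy
$$\begin{aligned}&g(w_3,w_4,w_1+w_2)-g(w_3,w_4+w_1,w_2)-g(w_3+w_2,w_4,w_1)+g(w_3+w_2,w_4+w_1,0)\\&\qquad=g(w_{12},w_{34},0)-g(w_1,w_2,w_{34}).\end{aligned}\tag{6}$$
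The right side depends on $w_3,w_4$ only through their sum. We show that the left side does not have this property, by differentiating in $w_1$ and $w_2$.

Use orthonormal coordinates with $x_1=(0,0)$, $x_2=(1,0)$ and $x_3=(1/2,\sqrt3/2)$, and put $h_i(z)=\|z-x_i\|^p$. For $0<t<1$, set
$$s=1-t,\qquad Z=t^{p-1}+s^{p-1},\qquad w_3=s^{p-1}/Z,\qquad w_4=t^{p-1}/Z.$$
Then $w_3+w_4=1$, and $w_3h_1+w_4h_2$ is minimized at $z=(t,0)$. At this point,
$$\nabla h_1=p(t^{p-1},0),\qquad\nabla h_2=p(-s^{p-1},0),\qquad\nabla h_3=pR\big(t-\tfrac12,-\tfrac{\sqrt3}2\big),$$
where $R=(1-ts)^{p/2-1}$. The Hessian of $w_3h_1+w_4h_2$ there is
$$M=\frac{p\,(ts)^{p-2}}Z\begin{pmatrix}p-1&0\\0&1\end{pmatrix}.$$

The $h_i$ are smooth near $z$, and $M$ is positive definite. By the implicit function theorem, the critical point depends smoothly on the three weights. By convexity, it is the minimizer when these weights are nonnegative. Thus $g$ extends smoothly near $(w_3,w_4,0)$, and at that point
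$$\partial_i\partial_kg=-\nabla h_i^{\top}M^{-1}\nabla h_k.$$
The mixed derivative of the left side of (6) at $w_1=w_2=0$ is therefore
$$-(\nabla h_3-\nabla h_1)^{\top}M^{-1}(\nabla h_3-\nabla h_2)=-pZ\,(ts)^{2-p}\,\Phi(t),\tag{7}$$
where
$$\Phi(t)=\frac{\big(R(t-\frac12)-t^{p-1}\big)\big(R(t-\frac12)+s^{p-1}\big)}{p-1}+\frac34R^2.$$

By (6), expression (7) must be constant in $t$. We have $Z\to1$ as $t\downarrow0$, and
$$\Phi(0+)=\frac{3p-4}{4(p-1)},\qquad\Phi(\tfrac12)=4^{1-p}\Big(3^{p-1}-\frac1{p-1}\Big).$$
If $p>2$, then (7) is unbounded as $t\downarrow0$, a contradiction. If $1<p<2$, then (7) tends to zero, so $\Phi$ must vanish identically. The value $\Phi(0+)$ forces $p=4/3$. But then $\Phi(\frac12)=4^{-1/3}(3^{1/3}-3)\ne0$, again a contradiction. ∎

### 4.4 The Classification

**Theorem 15.** *Fix a norm on $\mathbb R^2$ and let $c(r)=r^p$ with $1\le p<\infty$. The following are equivalent.*

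1. *Every flat grouping is optimal.*
2. *Every flat grouping is the only optimal grouping of its diagrams.*
3. *The unit ball is a parallelogram, or it is an ellipse and $p=2$.*

*Proof.* Theorems 5 and 8 show that 3 implies 2, which clearly implies 1. Theorems 13 and 14 show that 1 implies 3. ∎

Three standard conventions thus behave differently. With the $\ell_\infty$ ground norm, flatness suffices for every finite $p$. With the $\ell_p$ ground norm, it suffices exactly for $p\in\{1,2\}$. With the $\ell_2$ ground norm, it suffices only for $p=2$.

## 5 Nonuniqueness and Sharp Separation for the Euclidean Norm

In this section the norm is Euclidean and $c(r)=r^p$. We first pass from groupings to the Fréchet means themselves.

**Lemma 16.** *Let $D=\{z_1,\dots,z_K\}$ be a center diagram of a flat grouping $G$. For each $j$, every optimal bijection $D\to D_j$ sends $z_i$ to $G_i^j$. In particular, $F(D)=\mathbb V(G)$.*

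*Proof.* The center $z_i$ lies in the convex hull of $G_i$, since otherwise projecting onto the hull would reduce every distance. Hence $\|z_i-G_i^j\|<\lambda<\|z_i-\partial\Omega\|$.

For $k\ne i$, the points strictly closer to $G_i^j$ than to $G_k^j$ form a half-plane. By flatness it contains $G_i$, and so it contains $z_i$. Thus $G_i^j$ is the strictly cheapest partner for $z_i$, and these choices together form a bijection. ∎

**Theorem 17.** *Let $p\ne2$.*

1. *There is a flat grouping none of whose center diagrams is a Fréchet mean.*
2. *For every $n$, there are diagrams with a flat grouping that have at least $2^n$ optimal groupings and at least $2^n$ Fréchet means.*

*Proof.* Let $G$ be the flat grouping from Theorem 14. Part 1 follows from Lemmas 3 and 16.

For part 2, let $0\le t\le1$ and replace each entry $x$ of $G_i$ by $x(t)=tx+(1-t)G_i^1$. We claim that $G$ remains flat for $t>0$, with parameter $t\lambda$. Conditions 1 and 3 are immediate. For condition 2, take entries $x$ of $G_i$ and $y$ of $G_k$ with $i\ne k$, and write $a=G_i^1$, $b=G_k^1$. Flatness gives
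$$2\langle x-y,a-b\rangle=\|x-b\|^2+\|y-a\|^2-\|x-a\|^2-\|y-b\|^2>0.$$
Therefore $\|x(t)-y(t)\|\ge t\|x-y\|>t\lambda$, as claimed.

The difference $\mathbb V(G)-\min_{G'\ne G}\mathbb V(G')$ is continuous in $t$. It is positive at $t=1$. It is negative at $t=0$, where $G$ is the only grouping of value zero. At some intermediate $t$, both $G$ and another grouping $G'$ are optimal.

These two groupings have no center diagram in common. Indeed, $G'$ would induce optimal bijections from such a diagram, and Lemma 16 would force $G'=G$. So there are at least two Fréchet means.

Finally, take the union of $n$ translates of this configuration, spaced far apart along the diagonal. The union of the flat groupings is flat. For large spacing, any selection that mixes translates has value greater than $n\mathbb V(G)$. The optimal groupings are therefore the unions of optimal groupings of the translates. Choosing $G$ or $G'$ in each translate gives the result. ∎

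For $p>1$, each cluster has exactly one center, so this nonuniqueness comes from the choice of grouping.

We now quantify the separation needed to prevent it. Let $\theta(p)$ be the infimum of the numbers $\theta\ge1$ for which every $\theta$-flat grouping is optimal.

**Theorem 18.** *We have $\theta(p)=1$ if and only if $p=2$. For every $1\le p<\infty$,*
$$\frac2{\sqrt3}\,5^{-1/p}\le\theta(p)\le\frac2{\sqrt3}.$$
*In particular, $2/\sqrt3$ is the least separation factor that guarantees optimality for all $p$.*

*Proof.* Definition 4 consists of finitely many strict inequalities, so a flat grouping is $\theta$-flat for some $\theta>1$. The first claim follows from Theorems 5 and 14. The upper bound is Theorem 8.

The lower bound needs proof only when it exceeds $1$. Take any $s$ with $1<s<\frac2{\sqrt3}5^{-1/p}$, and put $b=\frac12+\sqrt{s^2-\frac34}\ge s$. Use orthonormal coordinates in which the diagonal is the horizontal axis and $\Omega$ lies above it. Set
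$$x_1=\big(-\tfrac12,s+\tfrac{\sqrt3}2\big),\quad x_2=\big(\tfrac12,s+\tfrac{\sqrt3}2\big),\quad x_3=(0,s),\quad y_1=(-b,s),\quad y_2=(b,s).$$
Let $D_j=\{x_j,y_1,y_2\}$ for $j=1,2,3$, and consider the two groupings whose selections are the rows of
$$G=\begin{bmatrix}x_1&x_2&x_3\\y_1&y_1&y_1\\y_2&y_2&y_2\end{bmatrix},\qquad G'=\begin{bmatrix}x_1&y_1&y_1\\y_2&x_2&y_2\\y_1&\partial\Omega&\partial\Omega\\\partial\Omega&y_2&\partial\Omega\\\partial\Omega&\partial\Omega&x_3\end{bmatrix}.$$

The selections of $G$ have diameter at most $1$, and they are at distance at least $s$ from each other and from the diagonal. Hence $G$ is $\theta$-flat for every $1\le\theta<s$. Its first selection is a unit equilateral triangle centered at its centroid, so $\mathbb V(G)=3^{-p/2}$.

We have $\|x_1-y_1\|=\|x_2-y_2\|=s$, and $y_1,y_2,x_3$ lie at height $s$. Using midpoints shows that each selection of $G'$ has value at most $(s/2)^p$. Thus
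$$\mathbb V(G')\le5(s/2)^p<3^{-p/2}=\mathbb V(G).$$
This gives $\theta(p)\ge s$, and the lower bound follows. ∎

## 6 Discussion

Flatness guarantees optimality for two different reasons. For the squared Euclidean cost, variance decomposes over pairs of diagrams. For parallelogram norms, intersections of balls are decided by pairs of balls. Theorem 15 shows that there are no further cases among Wasserstein distances of finite order.

The positive results also apply to resampling. Repeating or omitting diagrams preserves $\theta$-flatness, so under Theorem 8 every empirical Fréchet mean can be computed cluster by cluster. Questions of uniqueness and convergence then reduce to those for centers of points in a normed plane; for uniqueness under polytope norms, see Talbut et al. (2026).

Two questions remain open for the Euclidean norm. First, we have found $\sup_p\theta(p)$ but not $\theta(p)$ for any fixed $p\ne2$. For the median we know only that $1<\theta(1)\le2/\sqrt3$. Second, Theorems 8 and 13 decide whether flatness suffices for every convex cost and every non-Euclidean norm, whereas Theorem 14 treats only powers. We do not know whether multiples of $r^2$ are the only convex costs for which Euclidean flatness suffices. Any other such cost would have to satisfy (5) at every scale.
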